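\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Slow convergence of threshold securities in a distributed information market with uniformly biased prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst-case convergence time of a distributed information market with $N$ myopic, truthful players and exact prices. For every large $N$ we construct one weighted threshold security and one state of the world at which, under every uniformly biased prior, the price needs $N-O(\log^2N)$ rounds to reach the true value. The value of a threshold security is always revealed within $N$ rounds, and the previous lower bound was $N/2$, for a specially designed prior. When the prior may be chosen freely, we show that $N$ is attained exactly for every $N\ge3$.
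\end{abstract}

\noindent\textit{Keywords:} Distributed information market; Common knowledge equilibrium; Convergence time

\section{Introduction}

Agents with a common prior cannot hold different posteriors once those posteriors are common knowledge \cite{Aum}. Geanakoplos and Polemarchakis showed that repeated announcements lead to such agreement, although the dialogue may be long \cite{GP}. McKelvey and Page \cite{MP} and Nielsen et al.\ \cite{NBGMP} found that it is enough to announce a suitable aggregate, such as the average of the agents' expectations. Later work bounded the time needed for approximate agreement \cite{Aar,KS}. Our subject is the time needed to learn the truth exactly.

Feigenbaum et al.\ \cite{FFPS} modeled a market as a process of this kind, in which each of $N$ players holds one bit. They proved that the market computes every weighted threshold security within $N$ rounds, and gave a security and a specially designed prior that need $N/2$ rounds. To our knowledge this lower bound has not been improved. Ueda \cite{Ueda} considered natural priors. He showed that parity securities are computed under a uniformly biased prior with nonzero bias, and that totally symmetric securities are computed under totally symmetric priors satisfying one inequation. In both cases the price is correct in the second round, although these securities need not be threshold functions. One may therefore hope that such priors make the market fast, at least for threshold securities, whose convergence is guaranteed.

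In this paper, we show that in the worst case these priors save at most $O(\log^2N)$ of the $N$ rounds. A single threshold security, at a single state, needs $N-O(\log^2N)$ rounds under every uniformly biased prior and under almost every totally symmetric prior. This asymptotically doubles the lower bound of Ref.\ \cite{FFPS} while giving up the freedom to design the prior. With that freedom, we determine the worst case exactly for $N\ge3$.

Section \ref{sec:model} describes the model, and section \ref{sec:previous} states the earlier results. Section \ref{sec:biased} treats uniformly biased and totally symmetric priors, and section \ref{sec:general} treats general priors. Section \ref{sec:discussion} discusses what remains open.

\section{Model}\label{sec:model}

Player $i\in\{1,\dots,N\}$ observes the bit $\sigma_i$ of a state $\sigma\in\{1,-1\}^N$. The payoff $g(\sigma)\in\{1,-1\}$ of the security and the prior $\mathcal P$ are common knowledge. Unless we quote earlier work, priors have full support. Starting from $\mathcal S^0(\sigma)=\{1,-1\}^N$, the bids, the clearing prices and the public information are
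\begin{align*}
b_{i,t}(\sigma)&=\E\left[g(\hat\sigma)\mid\hat\sigma\in\mathcal S^t(\sigma),\ \hat\sigma_i=\sigma_i\right],\\
c_{t+1}(\sigma)&=\frac1N\sum_{i=1}^N b_{i,t}(\sigma),\\
\mathcal S^{t+1}(\sigma)&=\{\tau\in\mathcal S^t(\sigma):c_{t+1}(\tau)=c_{t+1}(\sigma)\}.
\end{align*}
On $S=\mathcal S^t(\sigma)$, the bid of a player is an affine function of her bit. Hence
\begin{equation}\label{eq:update}
\mathcal S^{t+1}(\sigma)=\{\tau\in S:\gamma\cdot(\tau-\sigma)=0\},\qquad
\gamma_i=\frac{\Cov(g,\hat\sigma_i\mid S)}{\Var(\hat\sigma_i\mid S)},
\end{equation}
where the slope $\gamma_i$ is set to zero if the $i$th bit is constant on $S$.

The \emph{revelation time} $T(\sigma)$ is the least $t$ such that $g$ is constant on $\mathcal S^t(\sigma)$. Clearly $c_t(\sigma)=g(\sigma)$ for $t>T(\sigma)$. Conversely, a price $\pm1$ means that every player is certain of the payoff, so it reveals the payoff. Thus the price is first correct in round $T(\sigma)$ or $T(\sigma)+1$.

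A \emph{weighted threshold security} is the sign of an affine function that vanishes nowhere on the cube. If affine functions $F_1,\dots,F_k$ have no common zero on the cube, the sign of the first nonzero one is such a security, because it equals $\sgn\sum_j\eta^jF_j$ for small $\eta>0$.

A prior is \emph{totally symmetric} if it is invariant under permutations of the players. The \emph{uniformly biased} priors are
\[
\mathcal P_h(\sigma)=\prod_{i=1}^N\frac{e^{h\sigma_i}}{2\cosh h},\qquad h\in\mathbb R .
\]
We write $\one$ for the all-ones vector and $[\cdots]$ for the indicator of a condition.

\section{Previous studies}\label{sec:previous}

The known bounds for arbitrary priors differ by a factor of two.

\begin{theorem}[Feigenbaum et al.\ \cite{FFPS}]\label{thm:FFPS}
For a weighted threshold security, $T(\sigma)\le N$ for every prior and every state. For even $N$, there are a weighted threshold security, a prior and a state for which convergence takes at least $N/2$ rounds.
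\end{theorem}

Since we have stated the upper bound in terms of $T$, we recall its reason. Whenever $S$ shrinks in Eq.\ (\ref{eq:update}), its affine dimension drops. If it does not shrink, then on $S$ we have $0=\Cov(g,\gamma\cdot\hat\sigma)=\sum_i\gamma_i^2\Var(\hat\sigma_i)$. So $g$ is uncorrelated on $S$ with every affine function, including the one that defines it. This forces $g$ to be constant on $S$.

For special priors and securities, convergence is much faster. The following is what the proofs of Propositions 1 and 2 of Ref.\ \cite{Ueda} establish.

\begin{theorem}[Ueda \cite{Ueda}]\label{thm:Ueda}
We have $c_2(\sigma)=g(\sigma)$ for all $\sigma$ in each of the following cases:
\begin{enumerate}
\item $g$ is, up to sign, a product of some of the bits, and $\mathcal P=\mathcal P_h$ with $h\neq0$;
\item $g$ and $\mathcal P$ are totally symmetric, and $\Cov(g,\hat\sigma_1)\ne0$.
\end{enumerate}
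\end{theorem}

\section{Uniformly biased prior}\label{sec:biased}

Our main result is that the priors of Theorem \ref{thm:Ueda} are nearly worst-case priors for Theorem \ref{thm:FFPS}.

\begin{proposition}\label{prop:main}
There is an absolute constant $K$ such that, for every sufficiently large $N$, there are a weighted threshold security $g$, a state $\sigma^*$ and an integer $L\ge N-K\log^2N$ with the following property. Under $\mathcal P_h$, for every $h\in\mathbb R$,
\begin{equation}\label{eq:main}
T(\sigma^*)=L\qquad\text{and}\qquad c_t(\sigma^*)=0\quad(2\le t<L).
\end{equation}
The same holds for all totally symmetric priors outside a closed set of measure zero in the simplex of such priors.
\end{proposition}

The proof has two parts. We first construct a hyperplane section $X$ of the cube from which the market removes only one layer per round. We then add a few players who make the first price announce that the state lies in $X$, whatever the bias is.

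Several ingredients are borrowed. Two groups of players take turns, as the two agents do in the long dialogues of Ref.\ \cite{GP}. A subcube is recognized by its first moments, which is a special case of Chow's theorem \cite{Chow}. A parity is checked behind a random mask, as in private circuits \cite{ISW}, and the bias is removed by von Neumann's device of two equally likely outcomes \cite{vN}. Describing a list of Boolean points by affine equations with few additional variables is also a step in Ref.\ \cite{Trade}, which concerns a different problem.

\subsection{A layered section of the cube}

\begin{lemma}\label{lem:layers}
For every sufficiently large integer $\ell$ there are integers $n$ and $L$, both $2\ell+O(\log^2\ell)$, a disjoint union $X=X_1\cup\dots\cup X_L\subset\{1,-1\}^n$ of nonempty sets with $X_t=-X_t$, and vectors $v_1,\dots,v_L\in\mathbb R^n$, $v_{L+1}=0$, with the following properties.
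\begin{enumerate}
\item[(a)] $X=\{x\in\{1,-1\}^n:\Lambda\cdot x=0\}$ for a nonzero integer vector $\Lambda$ with $\log\|\Lambda\|_1=O(\log^2\ell)$. Moreover, $|X|\le4n^3$ and $\one\cdot x=0$ on $X$.
\item[(b)] If $x\in X_t$, then $v_{t'}\cdot x=0$ for $t'<t$, and $v_t\cdot x\ne0$.
\item[(c)] Put $f(x)=\sgn(v_t\cdot x)$ for $x\in X_t$. Then $\sum_{x\in X_t}f(x)\,x=v_t-v_{t+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Arrays and tasks.}
Let $J$ be the set of exponents $j\ge3$ that occur in the binary expansion of $\ell$, and let $d=\max J$. For each $j\in J$ and each \emph{side} $\varepsilon\in\{0,1\}$, take an \emph{array} of $2^j$ cells, labeled by $a\in\{1,-1\}^j$. A \emph{task} is a triple $(j,A,\varepsilon)$ with $A\subset\{1,\dots,j\}$ and $2\le|A|\le j-1$. The number of tasks is
\[
L=2\sum_{j\in J}(2^j-j-2)=2\ell-O(d^2).
\]
Order them by decreasing $j$, then by decreasing $\sum_{i\in A}2^{i-1}$, then by increasing $\varepsilon$. Write $(j_t,A_t,\varepsilon_t)$ for task $t$. Append a void task $L+1$, which has side $0$, the set $A_{L+1}=\{1,2\}$ and no array. Consecutive tasks lie on opposite sides. If tasks $t'<t$ use the same array, then $A_{t'}\not\subset A_t$.

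Given $s^0,s^1\in\{1,-1\}^d$, put $\phi_t=\prod_{i\in A_t}s^{\varepsilon_t}_i$. Define two vectors indexed by all cells. On the array of task $t$ they are
\[
\chi_t(a)=\prod_{i\in A_t}a_i,\qquad
R_t(a)=\left[a_i=s^{\varepsilon_t}_i\text{ for all }i\in A_t\right],
\]
and elsewhere they vanish. In particular $\chi_{L+1}=R_{L+1}=0$.

For $1\le t\le L$, a \emph{seed of layer $t$} is a triple $(s^0,s^1,\rho_0)$ with $\phi_t\phi_{t+1}=-1$ and $\rho_0\in\{1,-1\}$. There are $4^d$ such seeds. Each determines the $0$--$1$ vector $r=R_t+R_{t+1}$. The sum of $\chi_{t'}$ over a subcube vanishes if the subcube leaves a coordinate of $A_{t'}$ free. Therefore
\begin{equation}\label{eq:triangular}
\chi_{t'}\cdot r=0\quad(t'<t),\qquad \chi_t\cdot r=2^{j_t-|A_t|}\phi_t .
\end{equation}
Among the seeds of layer $t$, each of $s^0,s^1$ is uniformly distributed and $\phi_{t+1}=-\phi_t$. This gives
\begin{equation}\label{eq:telescope}
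\sum_{\text{seeds}}\phi_t=0,\qquad
\sum_{\text{seeds}}\phi_t\,r=4^d\left(2^{-|A_t|}\chi_t-2^{-|A_{t+1}|}\chi_{t+1}\right).
\end{equation}

\emph{Linear equations for $r$.}
Fix a layer $t$ and a seed. Of the tasks $t$ and $t+1$, let $(j^\varepsilon,A^\varepsilon,\varepsilon)$ be the one on side $\varepsilon$. Put $q^\varepsilon=2^{j^\varepsilon-|A^\varepsilon|}$, with $q^\varepsilon=j^\varepsilon=0$ for the void task. Then $r$ satisfies
\begin{align}
\sum_{a\in\text{array }(j,\varepsilon)}r_a&=q^\varepsilon\,[j=j^\varepsilon]&&(j\in J,\ \varepsilon=0,1),\label{eq:count}\\
\sum_{j\in J,\,j\ge i}\ \sum_{a\in\text{array }(j,\varepsilon)}a_i\,r_a&=q^\varepsilon\,[i\in A^\varepsilon]\,s^\varepsilon_i&&(1\le i\le d,\ \varepsilon=0,1).\label{eq:moment}
\end{align}
It is the only $0$--$1$ solution. Indeed, Eq.\ (\ref{eq:count}) says that exactly $q^\varepsilon$ cells on side $\varepsilon$ have $r_a=1$, all in the correct array. By Eq.\ (\ref{eq:moment}), each of them has $a_i=s_i^\varepsilon$ for all $i\in A^\varepsilon$. Only $q^\varepsilon$ cells of that array do so.

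We now make the layer and the seed into variables. Consider a circuit of AND, XOR and NOT gates whose inputs are an $O(d)$-bit code of task $t$ and the bits of $s^0,s^1,\rho_0$. It has three parts.
\begin{enumerate}
\item From the code alone, it computes whether the code is that of a task $t\le L$. It also computes the bits $[i\in A^\varepsilon]$ and the binary digits of all the numbers $q^\varepsilon[j=j^\varepsilon]$ and $q^\varepsilon[i\in A^\varepsilon]$. This takes $O(d^2)$ gates. It involves counting $d$ bits, consulting a table indexed by $j$, and finding the next task. For the last operation one switches the side and, if necessary, decrements the number of $A$ once or twice or passes to the next $j$.
\item It multiplies each digit of $q^\varepsilon[i\in A^\varepsilon]$ by $[s_i^\varepsilon=1]$. This takes $O(d^2)$ gates. The right-hand sides of Eqs.\ (\ref{eq:count}) and (\ref{eq:moment}) are now fixed integer linear combinations of wire values.
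\item Enumerate the pairs $(\varepsilon,i)$ by $k=1,\dots,2d$, and write $s_{(k)}$ for the corresponding $s^\varepsilon_i$. The circuit computes $\rho_k=\rho_{k-1}s_{(k)}$ if $i\in A^\varepsilon$, and $\rho_k=\rho_{k-1}$ otherwise. Each step takes $O(1)$ gates.
\end{enumerate}
Introduce a $0$--$1$ variable for each input. For a two-input gate with inputs $b,b'$, introduce two $0$--$1$ variables and the equation $b+b'=b_{\rm XOR}+2b_{\rm AND}$. For a NOT gate, introduce one variable and the equation $b+b_{\rm NOT}=1$. We call all these variables \emph{check bits}. Require also that the code be valid, that $\rho_{2d}=-\rho_0$, and that Eqs.\ (\ref{eq:count}) and (\ref{eq:moment}) hold. The condition $\rho_{2d}=-\rho_0$ is equivalent to $\phi_t\phi_{t+1}=-1$. So the $0$--$1$ solutions of this linear system correspond bijectively to the pairs consisting of a layer and one of its seeds.

\emph{The check bits are uncorrelated with $\phi_t$.}
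Fix a layer $t$ and a check bit $b$. On the seeds of this layer, $b$ is a function of a single pair $(\rho_{k-1},s_{(k)})$. Let $k$ correspond to $(\varepsilon,i)$. Since $|A^\varepsilon|\ge2$, we can choose $i'\in A^\varepsilon\setminus\{i\}$ and $i''\in A^{1-\varepsilon}$. Flip $s^\varepsilon_{i'}$ and $s^{1-\varepsilon}_{i''}$, and also flip $\rho_0$ if exactly one of these two bits precedes position $k$. This is an involution of the seeds that preserves $(\rho_{k-1},s_{(k)})$ and reverses $\phi_t$. Hence
\begin{equation}\label{eq:hidden}
\sum_{\text{seeds}}\phi_t\,b=0 .
\end{equation}

\emph{The set $X$.}
For a cell $a$, let $\pi_a$ be the product of all coordinates of its label. The vector $x$ has a coordinate $x_a=\pi_a(2r_a-1)$ for each cell. It has two coordinates $x_b=2b-1$ and $x'_b=-x_b$ for each check bit, and two further coordinates $x_0=1$ and $x_0'=-x_0$. Thus $n=2\ell+O(d^2)$. Let $X_t$ consist of the vectors that come from the seeds of layer $t$, together with their negatives.

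Let $v_t$ have the entry $2^{2d+2-|A_t|}\pi_a\chi_t(a)$ at cell $a$, and zero at the coordinates that are not cells. Since $\chi_{t'}\cdot\one=0$, for a vector $x$ that comes from a seed the number $v_{t'}\cdot x$ is a positive multiple of $\chi_{t'}\cdot r$. Equation (\ref{eq:triangular}) now gives (b), and hence the disjointness of the layers. It also gives $f(\pm x)=\pm\phi_t$. Thus $\sum_{X_t}f(x)x=2\sum_{\text{seeds}}\phi_tx$, and Eqs.\ (\ref{eq:telescope}) and (\ref{eq:hidden}) give (c).

It remains to prove (a). For large $\ell$ we have $|X|=2L\cdot4^d\le4\ell^3\le4n^3$. No task uses all coordinates of its array, so $\pi\cdot r=\pi\cdot\one=0$. The other coordinates of $x$ cancel in pairs, and therefore $\one\cdot x=0$.

Rewrite the linear system in terms of $x$, with integer coefficients. Include the equations $x_b+x_b'=0$ and $x_0+x_0'=0$, and multiply every constant term by $x_0$. We obtain homogeneous equations $E_k\cdot x=0$ whose solution set in $\{1,-1\}^n$ is $X$. There are $O(d^2)$ equations with $\|E_k\|_1=O(1)$, and $O(d)$ equations with $\|E_k\|_1=O(2^d)$. Combine them in the standard way:
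\[
\Lambda=\sum_k\Big(\prod_{k'<k}(\|E_{k'}\|_1+1)\Big)E_k .
\]
If $\Lambda\cdot x=0$, then $E_1\cdot x$ is a multiple of $\|E_1\|_1+1$, so it is zero. Inductively every $E_k\cdot x$ is zero. Finally, $\|\Lambda\|_1\le\prod_k(\|E_k\|_1+1)=2^{O(d^2)}$.
\end{proof}

\subsection{The security and its time evolution}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Take the objects of Lemma \ref{lem:layers}. By (b), for small $\eta>0$ the vector $w=\sum_t\eta^tv_t$ satisfies $\sgn(w\cdot x)=f(x)$ on $X$. Let $m$ be the least integer with $2^m\ge16\|\Lambda\|_1$, so that $m=O(\log^2\ell)$.

The market has $n$ \emph{core players}, whose bits form the vector $x$, and $m$ \emph{blocks} of six players. Block $k$ consists of a leader with bit $z_k$ and five followers with bits $y_k\in\{1,-1\}^5$. We can choose $\ell=N/2-O(\log^2N)$ so that $n+6m\le N$, and then $L\ge N-O(\log^2N)$. The remaining players are dummies, on whom the payoff does not depend.

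Put $\xi=(1,1,-1,-1,-1)$, $z_k^*=(-1)^k$, and
\[
B_k=5z_k-\xi\cdot y_k,\qquad U(z)=\sum_{k=1}^m2^{k-1}\,\frac{z_k-z_k^*}{2}.
\]
Define $g$ as the sign of the first nonzero entry of the list
\begin{equation}\label{eq:security}
B_1,\ \dots,\ B_m,\quad \Lambda\cdot x-U(z),\quad z^*\cdot z-m,\quad w\cdot x .
\end{equation}
If all entries but the last vanish, then $z=z^*$ and $x\in X$, so the last entry is nonzero. Hence $g$ is a weighted threshold security. The state $\sigma^*$ has $z=z^*$, $y_k=z_k^*\xi$, a core vector $x^*\in X_L$, and arbitrary dummy bits.

Call block $k$ \emph{tied} if $y_k=z_k\xi$. In that case $B_k=0$, and otherwise $B_k$ has the sign of $z_k$. Each of the two tied configurations has three bits of each sign. Under $\mathcal P_h$, let $p_{\pm1}$ be the probability that a bit equals $\pm1$, and put $\theta=p_1p_{-1}\le1/4$. A block is tied with probability $\kappa=2\theta^3\le1/32$.

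Let $Y$ be the set of states that agree with $\sigma^*$ on the blocks and have $x\in X\setminus X_1$. We first prove that $\mathcal S^1(\sigma^*)=Y$ under $\mathcal P_h$, by estimating the first-round slopes.

\emph{Slopes of the core players.}
The function $U$ takes $2^m$ consecutive integer values, each once, and vanishes at $z^*$. Since $z_m^*\ne z_{m-1}^*$, its range contains all integers of absolute value at most $2^{m-2}$, and hence every value of $\Lambda\cdot x$. Suppose that all blocks are tied. Then $g=1$ if $U<\Lambda\cdot x$, and $g=-1$ if $U>\Lambda\cdot x$. If $U=\Lambda\cdot x$, then $g=f(x)$ for $x\in X$, and $g=-1$ otherwise. Summing over the $2^m$ configurations with all blocks tied gives
\begin{equation}\label{eq:linear}
\sum_z g=2\Lambda\cdot x+\text{const}+[x\in X]\,(1+f(x)).
\end{equation}
Each of these configurations has probability $\theta^{3m}$. For every other configuration of the blocks, $g$ does not depend on $x$. By Lemma \ref{lem:layers}, each $x\in X$ has probability $\theta^{n/2}$, and
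\begin{equation}\label{eq:sums}
\sum_{x\in X}x=0,\qquad\sum_{x\in X}f(x)=0,\qquad\sum_{x\in X}f(x)\,x=v_1 .
\end{equation}
A bit has mean $\tanh h$ and variance $4\theta$. So the vector of core slopes is
\begin{equation}\label{eq:core}
\gamma_{\rm core}=\theta^{3m}(2\Lambda+\delta),\qquad
\delta=\frac{\theta^{n/2}}{4\theta}\left(v_1-|X|\tanh(h)\,\one\right).
\end{equation}
The entries of $v_1$ are at most $|X|$ in absolute value. For large $n$, independently of $h$, it follows that $\|\delta\|_1\le2^{-n}\cdot2n|X|\le1$. By the choice of $m$,
\begin{equation}\label{eq:corenorm}
\|\gamma_{\rm core}\|_1\le\kappa^m2^{-m}\left(2\|\Lambda\|_1+1\right)\le\kappa^m/4 .
\end{equation}

\emph{Slopes of the block players.}
For independent bits, $\gamma_i=\frac12\E[g|_{\sigma_i=1}-g|_{\sigma_i=-1}]$. A player in block $k$ affects $g$ only if the earlier blocks are tied, which has probability $\kappa^{k-1}$. In that event, $g$ is nondecreasing in $z_k$, and equals $z_k$ unless $y_k=\pm\xi$. The exception has probability $\theta^2$. So the leader's slope satisfies
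\begin{equation}\label{eq:leader}
(1-\theta^2)\,\kappa^{k-1}\le\gamma_{z_k}\le\kappa^{k-1}.
\end{equation}

For $e=\pm1$, let $\mu_e$ be the expectation of $g$ given that blocks $1,\dots,k$ are tied and $z_k=e$. Changing a tied block from $z_k=-1$ to $z_k=1$ strictly increases $U$ and changes none of $B_1,\dots,B_m$. It therefore cannot increase $g$, and so $\mu_1\le\mu_{-1}$.

When $z_k=e$, follower $i$ affects $g$ only if the other four followers agree with $e\xi$. This configuration of five players has probability $\theta^3/p_{e\xi_i}$. Given that the earlier blocks are tied, her bit $e\xi_i$ then ties block $k$, and the opposite bit gives $g=e$. Thus
\[
-\xi_i\,\gamma_{y_{k,i}}=\kappa^{k-1}\sum_{e=\pm1}\frac{\theta^3}{p_{e\xi_i}}\cdot\frac{1-e\mu_e}{2}.
\]
The two numbers $(1-e\mu_e)/2$ lie in $[0,1]$ and have sum at least one. The two numbers $\theta^3/p_{e\xi_i}$ are at least $\theta^3$ and have sum $\theta^2$. Hence
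\begin{equation}\label{eq:follower}
\kappa^k/2\le-\xi_i\,\gamma_{y_{k,i}}\le\theta^2\kappa^{k-1}.
\end{equation}

\emph{The first round.}
For $1\le k\le m+1$, let the group $G_k$ consist of the leader of block $k$ and the followers of block $k-1$, where these exist. By Eqs.\ (\ref{eq:leader}) and (\ref{eq:follower}), every player in $G_k$ has $|\gamma_i|\ge\kappa^{k-1}/2$. Because $z^*$ alternates, flipping the bit of any player in $G_k$ away from $\sigma^*$ changes $\gamma\cdot\sigma$ in the same direction, namely $(-1)^{k-1}$. For $k\le m$, the sum of $|\gamma_i|$ over the later groups and the core is at most
\[
\frac{5\theta^2+\kappa}{1-\kappa}\,\kappa^{k-1}\le\frac{11}{31}\,\kappa^{k-1}<\frac12\,\kappa^{k-1}.
\]
For $k=m+1$ this sum is at most $\kappa^{k-1}/4$, by Eq.\ (\ref{eq:corenorm}). So if $\tau$ differs from $\sigma^*$ on the blocks, the contribution of the first group in which they differ cannot be canceled, and $\gamma\cdot(\tau-\sigma^*)\ne0$.

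Now let $\tau$ agree with $\sigma^*$ on the blocks and have core vector $x$. The dummies have slope zero, and $x^*$ is orthogonal to $\Lambda$, $\one$ and $v_1$. By Eq.\ (\ref{eq:core}), $\tau\in\mathcal S^1(\sigma^*)$ if and only if $2\Lambda\cdot x+\delta\cdot x=0$. The first term is an even integer and $|\delta\cdot x|\le1$, so both terms must vanish. This says that $x\in X$ and $v_1\cdot x=0$. We have proved that $\mathcal S^1(\sigma^*)=Y$.

\emph{The later rounds.}
Put $X_{>t}=X_{t+1}\cup\dots\cup X_L$. We claim that, for $1\le t\le L-1$, the prior conditioned on $\mathcal S^t(\sigma^*)$ has the following form:
\begin{quote}
$(*)$ the block bits are those of $\sigma^*$, and $x$ is uniform on $X_{>t}$ and independent of the dummy bits.
\end{quote}
This holds for $t=1$, because $\one\cdot x=0$ on $X$. Suppose that it holds for $t$. Then $g=f(x)$. As $X_{>t}=-X_{>t}$ and $f$ is odd, both $g$ and every $x_i$ have mean zero. Hence the block players and the dummies bid zero, and core player $i$ bids $x_i\,\E[f(\hat x)\hat x_i\mid\hat x\in X_{>t}]$. Summing Lemma \ref{lem:layers}(c) over the remaining layers, we obtain
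\begin{equation}\label{eq:price}
c_{t+1}=\frac{v_{t+1}\cdot x}{N\,|X_{>t}|}.
\end{equation}
By Lemma \ref{lem:layers}(b), this vanishes exactly for $x\in X_{>t+1}$. If $t+1<L$, then $c_{t+1}(\sigma^*)=0$ and $(*)$ holds for $t+1$. On $\mathcal S^{L-1}(\sigma^*)$ the payoff still takes both values, and by Eq.\ (\ref{eq:price}) the sign of $c_L$ reveals it. This proves Eq.\ (\ref{eq:main}) for every $\mathcal P_h$.

\emph{Totally symmetric priors.}
Under such a prior all bits have the same variance. So $\tau\in\mathcal S^1(\sigma^*)$ if and only if
\[
\Delta_\tau(\mathcal P):=\sum_i\Cov(g,\hat\sigma_i)\,(\tau_i-\sigma_i^*)=0 .
\]
Each $\Delta_\tau$ is a polynomial in $\mathcal P$. For $\tau\notin Y$ it is nonzero at every $\mathcal P_h$, so its zero set has measure zero among the totally symmetric priors. Outside these finitely many zero sets, $\mathcal S^1(\sigma^*)\subset Y$.

Next we show that the vector $\Cov(g,\hat x)$ lies in the span of $\Lambda$, $\one$ and $v_1$. By symmetry, $\E[g]\E[\hat x]$ is a multiple of $\one$. So is the contribution to $\E[g\hat x]$ of the states with an untied block. The joint probability of a core vector $x$ and a given configuration with all blocks tied is a symmetric function $Q(x)$, which does not depend on that configuration. The matrix $\sum_xQ(x)xx^{\mathsf T}$ is a combination of the identity and $\one\one^{\mathsf T}$, and $Q$ is constant on $X$. The assertion now follows from Eqs.\ (\ref{eq:linear}) and (\ref{eq:sums}).

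All three vectors are orthogonal to $X\setminus X_1$. Hence, for $\tau\in Y$, the value $\Delta_\tau(\mathcal P)$ depends only on the dummy bits of $\tau$. So does $\mathcal P(\tau)$, since the other bits sum to zero. Therefore $(*)$ holds for $t=1$, and the later rounds proceed as before.
\end{proof}

For $h=0$, reversing the sign convention of any player preserves the prior. In that case the security can thus be taken to be a weighted vote with nonnegative weights.

\section{General prior}\label{sec:general}

If the prior may be designed together with the security, the term $O(\log^2N)$ disappears.

\begin{proposition}\label{prop:exact}
For every $N\ge3$ there are a weighted threshold security, a prior with full support and a state $\sigma^*$ such that $T(\sigma^*)=N$. For $N\ge4$ they can be chosen so that the price is first correct in round $N+1$.
\end{proposition}

\begin{proof}
For $N=3$, let $g=\sgn(\sigma_1+\sigma_2+\sigma_3)$ and $\sigma^*=(1,-1,1)$. Let the prior be proportional to the following weights, where $u>6$:
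\[
\begin{array}{c|cccc}
(\sigma_2,\sigma_3)&(1,1)&(1,-1)&(-1,1)&(-1,-1)\\\hline
\sigma_1=1&4&27&1&u+6\\
\sigma_1=-1&32&9&3&u-6
\end{array}
\]
The first bit has mean zero given either value of $g$, so $\gamma_1=0$. The other slopes are
\[
\gamma_2=\frac78-\frac1{2u+4}>0,\qquad\gamma_3=\frac{37}{40}-\frac{27}{2u+36}.
\]
The difference $\gamma_2-\gamma_3$ equals $9/20$ at $u=6$ and tends to $-1/20$ as $u\to\infty$. Choose $u>6$ at which it vanishes. Then $\mathcal S^1(\sigma^*)=\{\sigma_2=-\sigma_3\}$. On this set $g=\sigma_1$, and the three bids are $\sigma_1$, $\sigma_2/2$ and $\sigma_2/2$. Hence $\mathcal S^2(\sigma^*)=\{\sigma^*,-\sigma^*\}$, on which $g$ is not constant. By Theorem \ref{thm:FFPS}, $T(\sigma^*)=3$.

We continue by induction, with the additional hypothesis that, for some $e\in\{1,-1\}$, every bit takes both values on $g^{-1}(e)$. For $N=3$ this holds with $e=1$. Given an example $(g,\mathcal P,\sigma^*)$ with $N$ players, define
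\[
g'(\sigma,1)=g(\sigma),\qquad g'(\sigma,-1)=-e .
\]
This is a threshold security, obtained by listing $e(\sigma_{N+1}-1)$ before the affine function that defines $g$. It satisfies the additional hypothesis with $-e$.

Let $\nu$ and $\nu'$ be the means of $\sigma$ under $\mathcal P$ given $g=e$ and given $g=-e$, and let $\alpha=\mathcal P(g=-e)$. By the hypothesis, $\nu\in(-1,1)^N$. For large $\lambda$, the point $\nu+(\alpha/\lambda)(\nu-\nu')$ also lies in $(-1,1)^N$. Let $\mathcal Q$ be the product distribution with this mean, and put
\[
\mathcal P'(\sigma,1)=\frac{\mathcal P(\sigma)}{1+\lambda},\qquad
\mathcal P'(\sigma,-1)=\frac{\lambda\,\mathcal Q(\sigma)}{1+\lambda}.
\]
This prior has full support, and the mean of $\sigma$ is $\nu$ given either value of $g'$. So the first-round slopes of the old players vanish. The slope of the new player does not. At the state $(\sigma^*,1)$, the first price therefore reveals exactly that $\sigma_{N+1}=1$. The conditional prior is then $\mathcal P$. By Eq.\ (\ref{eq:update}), the public set after round $t+1$ is $\mathcal S^t(\sigma^*)\times\{1\}$, and the revelation time is $N+1$.

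Finally, in the example with $N\ge4$ players, the last bit is constant on $\mathcal S^{N-1}(\sigma^*)$ and $g$ is not. The bid $b_{N,N-1}(\sigma^*)$ thus lies strictly between $-1$ and $1$, and so $c_N(\sigma^*)\ne g(\sigma^*)$.
\end{proof}

In particular, the bound $N$ of Theorem \ref{thm:FFPS} counts the rounds until the value is publicly known. One more round can be necessary before the price displays it.

\section{Discussion}\label{sec:discussion}

We have shown that the worst-case revelation time of weighted threshold securities is exactly $N$ for general priors when $N\ge3$, and is $N-O(\log^2N)$ under each uniformly biased prior. The two-round convergence of Theorem \ref{thm:Ueda} is therefore due to the securities considered there, and not to the priors alone. It fails almost as badly as possible for threshold securities, and a generic choice of the bias does not help.

The example also shows that a constant price need not indicate that the common knowledge equilibrium has been reached. From round $2$ to round $L-1$ the price stays at even odds. Each repetition of that price excludes one more layer of states.

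Our bounds concern the worst state and use exact prices. The slow states exhibited in Proposition \ref{prop:main} have exponentially small probability under $\mathcal P_h$. We do not know whether a threshold security can need a linear number of rounds on average under such a prior. We also leave open whether the term $O(\log^2N)$ can be reduced to a constant.

\end{document}
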